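\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Polynomial-Time Capacity-Achieving Forbidden Transition Codes with Stateless Decoders for On-chip Buses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forbidden transition codes protect an on-chip bus from capacitive crosstalk by excluding the transition ${\tt 10}\leftrightarrow{\tt 01}$ on adjacent wires. For a stateful encoder and a {\em stateless decoder}, Wadayama and Izumi bounded the optimal asymptotic rate between $0.8325$ and $0.9162$ by a nonconstructive argument. This paper shows that the optimal rate is attained with polynomial complexity and a polynomially small gap. The rate equals the capacity $C$ of binary arrays with no $2\times2$ checkerboard, where $0.848<C<0.853$. For every fixed $\alpha>0$, a randomized polynomial-time algorithm outputs, with probability at least $1-2^{-n}$, a code that carries $Cn-O(n^{2/3+\alpha})$ bits in every $n$-bit word. The encoder and decoder are deterministic circuits, and they are correct for all message sequences. Rate $C-\epsilon$ is therefore reached with $O(\epsilon^{-3-\alpha})$ wires and ${\rm poly}(1/\epsilon)$ gates per wire, whereas the known strip constructions have complexity exponential in $1/\epsilon$. The same coding theorem is proved for the two-dimensional hard-square constraint.
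\end{abstract}

\section{Introduction}

Neighboring wires of an on-chip bus are capacitively coupled. When two of them switch in opposite directions, the coupling delays both signals, and this delay limits the clock frequency. A grounded wire between every two signal wires removes the problem but halves the throughput. A {\em forbidden transition code} (FTC) removes it by coding: two consecutive words never show ${\tt 10}$ and ${\tt 01}$ at the same positions. More generally, one may forbid a transition $p\leftrightarrow q$ between two given patterns.

Victor and Keutzer \cite{Victor} found that FTCs without memory have asymptotic rate $0.6942$, and efficient codecs of this rate are known \cite{Duan}. Memory allows higher rates. The bit-stuffing schemes of Chang et al.\ \cite{Chang} reach an average rate above $0.82$, but the number of bits per word varies and the decoder needs the preceding word. Wadayama and Izumi \cite{WI} studied fixed-rate codes in which the encoder remembers one word and the decoder remembers nothing, so that errors cannot propagate. They proved
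\[
0.8325\le R({\tt 10},{\tt 01})\le0.9162
\]
for the optimal asymptotic rate. Their lower bound comes from a random partition of a graph with exponentially many nodes.

This paper addresses the question of whether the optimal rate can be reached by codes of feasible complexity. We prove that it can, in the sense of polynomial time. Let $C$ be the capacity of the associated two-dimensional (2D) constraint, which bounds the rate even for unlimited memory and delay. For every fixed $\alpha>0$, we construct FTCs with stateless decoders and rate $C-O(n^{-1/3+\alpha})$ on $n$ wires (Corollary \ref{ftc}). The construction is randomized, takes polynomial time, and fails with probability at most $2^{-n}$. The resulting circuits use no randomness and make no errors. The polynomials and constants involved are large, and we do not claim a practical codec.

The proof has two parts. Theorem \ref{coding} turns an efficient {\em predictor}, which generates a typical constrained array entry by entry, into a code that works for every message sequence. Theorem \ref{predict} supplies a predictor for the FTC constraint. It represents arrays by perfect matchings and needs no assumption on the decay of correlations. Theorem \ref{coding} also applies to the hard-square constraint. For ${\tt 101}\leftrightarrow{\tt 010}$ we have no efficient predictor, and that case remains open.

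The closest earlier work is on row-by-row coding. Halevy and Roth \cite{HR} and Tal, Etzion and Roth \cite{TER} approach the capacity of 2D constraints by encoding many narrow strips in parallel. The bare equality $R({\tt 10},{\tt 01})=C$ can also be deduced from \cite{HR}, or from the theory of write-efficient memories \cite{AZ}. These methods work with the state graph of a strip. A gap $\epsilon$ calls for strips of width $\Theta(1/\epsilon)$, so the graph has $2^{\Theta(1/\epsilon)}$ nodes. Hirata and Wadayama \cite{HW} extended the density bound of \cite{WI} to other 2D constraints. Duda \cite{Duda} proposed variable-rate 2D encoders driven by conditional probabilities. The {\em value} of the hard-square capacity can be approximated in polynomial time \cite{Pavlov,WYZ}. For neither the FTC nor the hard-square constraint do we know of earlier fixed-rate row-by-row codes of complexity ${\rm poly}(1/\epsilon)$, even with a stateful decoder.

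\section{Preliminaries}

This section fixes notation and presents two tools, one from approximate counting and one from polar coding.

\subsection{Notation}

Logarithms are to base 2, $H$ is entropy, and $[a,b]$ is the set of integers from $a$ to $b$. The Hamming weight of $c$ is $|c|$, and $u_{<i}\defeq(u_1,\ldots,u_{i-1})$. The $t$-th row of an array $X$ is $X_t$. Entries are ordered row by row, and a {\em prefix} consists of the entries preceding a given position. Implied constants and degrees of polynomials may depend on the fixed parameter $\alpha$.

\subsection{Sampling of perfect matchings}

A matching is {\em near-perfect} if it misses exactly two nodes. For a graph $\Gamma$ with a perfect matching, let $\kappa(\Gamma)$ be the number of near-perfect matchings divided by the number of perfect matchings.

\begin{fact}[Jerrum and Sinclair \cite{JS}]\label{js}
There is a randomized algorithm that takes $\Gamma$, $\kappa\ge1$ and $\delta>0$, and runs in time polynomial in the size of $\Gamma$, $\kappa$ and $1/\delta$. If $\Gamma$ has a perfect matching and $\kappa(\Gamma)\le\kappa$, its output is within total variation distance $\delta$ of a uniformly random perfect matching.
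\end{fact}

\subsection{Source polarization}

A {\em source} $W=(Y,S)$ is a random bit $Y$ with finite-valued side information $S$. If $w$ is their joint law, put $H(W)\defeq H(Y|S)$ and
\[
Z(W)\defeq2\sum_s\sqrt{w(0,s)w(1,s)},\qquad
B(W)\defeq\sum_s|w(0,s)-w(1,s)|.
\]
We use the standard inequalities $H(W)\le Z(W)\le2\sqrt{P_e}$, where $P_e$ is the error probability of any estimate of $Y$ from $S$.

Fix $\ell$, and let $N$ be a power of $\ell$. The {\em random polar transform} of length $N$ is the identity if $N=1$. Otherwise, draw a uniformly random invertible $\ell\times\ell$ matrix $G$ over $\mathbb F_2$ and apply it to each of $N/\ell$ groups of $\ell$ input bits. For $i=1,\ldots,\ell$ in turn, collect the $i$-th outputs of all groups, apply an independent random polar transform of length $N/\ell$, and output the result.

The transform is an invertible linear map $M$, computed by $O(N\log N)$ XOR gates. Let $U=MY$, where the bits of $Y$ are independent with given dyadic probabilities. The usual successive cancellation recursion \cite{Arikan} computes $\Pr(U_i=1\mid U_{<i})$ exactly in polynomial time. All the quantities passed along are conditional probabilities under this product law, so they have polynomial length in lowest terms.

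For $N$ independent copies $(Y_i,S_i)$ of $W$, define the sources
$W^{(i)}\defeq(U_i,(U_{<i},S_1,\ldots,S_N))$.
The chain rule gives $\sum_iH(W^{(i)})=NH(W)$. The next lemma is a form of the near-optimal scaling of large random kernels \cite{GRY,WD}. We include a proof along the lines of those papers, because we need it uniformly over all sources and with kernels that are not selected for the source.

\begin{lemma}\label{polar}
For every $\alpha\in(0,1/20]$ there is an $\ell$ with the following property. For every source $W$ and every power $N$ of $\ell$, the expected number of indices $i$ with
$\min\{Z(W^{(i)}),B(W^{(i)})\}>N^{-4}$
is at most $N^{1/2+8\alpha}$.
\end{lemma}

\noindent(Proof of Lemma \ref{polar})
Put $\phi(W)\defeq\min\{Z(W),B(W)\}^\alpha\le1$. It suffices to prove, for $N=\ell$ large, that
\begin{equation}\label{onestep}
\E\sum_{i=1}^\ell\phi(W^{(i)})\le\ell^{1/2+4\alpha}\phi(W).
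\end{equation}
Indeed, induction then bounds the expected sum at length $N$ by $N^{1/2+4\alpha}$, and each index in question contributes more than $N^{-4\alpha}$.

Let $C_i$ be the set of $c$ for which the first 1 of $Gc$ is in position $i$. Let $C_i'\defeq g_i+{\rm span}(g_1,\ldots,g_{i-1})$, where the $g_j$ are the rows of $G$. Then
\begin{equation}\label{weights}
Z(W^{(i)})\le\sum_{c\in C_i}Z(W)^{|c|},\qquad
B(W^{(i)})\le\sum_{c\in C_i'}B(W)^{|c|}.
\end{equation}
For the first bound, subadditivity of the square root gives the upper bound $\sum_{c\in C_i}\sum_{y,s}\sqrt{w^{\otimes\ell}(y,s)w^{\otimes\ell}(y+c,s)}$. For the second, expanding the indicator of $U_{<i}=u$ in characters gives $\sum_{c\in C_i'}\sum_s|\sum_y(-1)^{c\cdot y}w^{\otimes\ell}(y,s)|$. In both expressions the term for $c$ factors over the coordinates.

Suppose first that $Z\defeq Z(W)\le\ell^{-2}$, and put $d\defeq\lceil2+1/\alpha\rceil$. By (\ref{weights}), we always have $Z(W^{(i)})\le2\ell Z$. If $C_i$ has no word of weight below $d$, then $Z(W^{(i)})\le2(\ell Z)^d\le2\ell^{2-d}Z$. A given nonzero word lies in $C_i$ with probability at most $2^{1-i}$. Hence the expected number of sets $C_i$ containing a word of weight below $d$ is at most $\sum_i\min\{1,\ell^d2^{1-i}\}\le d\log\ell+3$. The left side of (\ref{onestep}) is thus at most
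\[
\bigl((d\log\ell+3)(2\ell)^\alpha+2\bigr)Z^\alpha\le\ell^{1/2}Z^\alpha .
\]
The same argument works for $B$, since a nonzero word lies in $C_i'$ with probability at most $2^{i-\ell}$. This proves (\ref{onestep}) when $\phi(W)\le\ell^{-2\alpha}$.

Now let $\phi(W)>\ell^{-2\alpha}$, and put $h\defeq\ell H(W)$ and $\Delta\defeq\ell^{1/2+\alpha}$. We have $\Pr(-\log w(Y|S)>t)\le2^{1-t}$ for every source. By Bernstein's inequality, $-\sum_i\log w(Y_i|S_i)$ is within $\Delta$ of $h$ except with probability $\eta=\exp(-\Omega(\ell^{2\alpha}))$, uniformly in $W$. Also, the first $i$ rows of $G$ annihilate a given nonzero word with probability at most $2^{-i}$.

If $i-1\ge h+2\Delta$, then $U_{<i}$ identifies the input among the at most $2^{h+\Delta}$ typical candidates, with average error at most $\eta+2^{-\Delta}$. So $\E Z(W^{(i)})\le2(\eta+2^{-\Delta})^{1/2}$. If $i\le h-2\Delta$, the leftover hash lemma applied to the typical inputs gives $\E B(W^{(i)})\le2\eta+2^{-\Delta/2}$. In both cases Jensen's inequality gives $\E\phi(W^{(i)})\le1/\ell$ for large $\ell$. At most $4\Delta+2$ indices remain. The left side of (\ref{onestep}) is therefore at most $4\Delta+3\le\ell^{1/2+2\alpha}$, which suffices. \qed

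\section{Constrained word sequences}

\subsection{Constraints and codes}

We write consecutive bus words as the rows of an array, so that a column is the history of one wire.

\begin{definition}[Constraint]\label{constraint}
A {\em constraint} is a finite set of binary matrices, called patterns. Each pattern has at most two rows, has at least two entries, and has a 1 in every row and every column. An array is {\em valid} if no pattern occurs in it as a contiguous subarray.
\end{definition}

The FTC constraint consists of the two checkerboards
$\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
Every forbidden pair $(p,q)$ in which $p$ is nonconstant and $q$ is its complement defines a constraint. So does the hard-square condition, which forbids two 1s that are horizontally or vertically adjacent. An occurrence of a pattern cannot meet a zero row or a zero column, so these act as shields.

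\begin{definition}[Code]
An {\em $(n,K)$ code} consists of a nonempty state set ${\cal C}\subseteq\{0,1\}^n$, an encoder ${\cal E}:\{0,1\}^K\times{\cal C}\to{\cal C}$ and a decoder ${\cal D}:\{0,1\}^n\to\{0,1\}^K$. For all $m$ and all $x\in{\cal C}$, the array with rows $x$ and ${\cal E}(m,x)$ must be valid, and ${\cal D}({\cal E}(m,x))=m$.
\end{definition}

This is the model of \cite{WI}, where ${\cal C}$ is the node set of the chosen subgraph. The asymptotic rate $R(p,q)$ is the limit superior of the largest possible $K/n$.

\subsection{Capacity}

Let $A(s,t)$ be the number of valid $s\times t$ arrays. The {\em capacity} is $C\defeq\lim_{s,t\to\infty}\log A(s,t)/(st)$, which exists by subadditivity. Cutting a large array into $s\times t$ blocks, and joining such blocks with shields, give
\begin{equation}\label{count}
2^{Cst}\le A(s,t)\le2^{C(s+1)(t+1)}.
\end{equation}
An $(n,K)$ code produces $2^{Ks}$ distinct valid arrays in $s$ steps. Letting $s\to\infty$ yields
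\begin{equation}\label{converse}
K\le C(n+1).
\end{equation}

\subsection{Predictors}

\begin{definition}[Predictor]
A {\em predictor of order $L$} is a Boolean circuit that maps a row number $t\in[1,L]$, a word $x\in\{0,1\}^L$ and a word $y$ of length less than $L$ to a dyadic number in the unit interval. It generates a random $L\times L$ array $X$ as follows: $X_0$ is the zero word, and $X_{t,j}=1$ with the probability returned on $(t,X_{t-1},X_{t,<j})$. The predictor is {\em good} if
\[
\Pr(X\mbox{ is invalid})\le L^{-6},\qquad H(X)\ge CL^2-4L .
\]
A constraint is {\em predictable} if a randomized algorithm, given a large even $L$, outputs a good predictor with probability at least $9/10$ in time polynomial in $L$.
\end{definition}

\begin{lemma}\label{approx}
Let $L\ge2$, and let $\nu$ be a law on valid $L\times L$ arrays with entropy at least $CL^2-4L+2$. Suppose that, with $\nu$-probability at least $1-L^{-7}$, a predictor is within $L^{-10}$ of the conditional probability under $\nu$ at every prefix of the array. Then the predictor is good.
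\end{lemma}

\noindent(Proof of Lemma \ref{approx})
Couple the two arrays entry by entry. They differ with probability at most $L^{-7}+L^{-8}\le L^{-6}$. By Fano's inequality, their entropies differ by at most $1+L^{-4}\le2$. \qed

\section{Polynomial-time codes from predictors}

A predictor describes typical arrays only. A code must carry the same number of bits at every step, even when the messages are chosen to drive the bus into an atypical state. The next theorem shows that a predictor is nevertheless enough.

\begin{theorem}\label{coding}
Fix a predictable constraint of capacity $C$, and fix $\alpha>0$. There is a randomized algorithm that, given $n$, runs in time polynomial in $n$ and has the following property. With probability at least $1-2^{-n}$, it outputs circuits for the encoder and decoder of an $(n,K)$ code, together with an initial word in its state set, where
\[
K\ge Cn-O(n^{2/3+\alpha}).
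\]
The decoder uses $O(n\log n)$ XOR gates and one look-up in a table of $O(n^{4/3})$ words.
\end{theorem}

We may assume that $n$ is large and $\alpha\le1/20$, and it suffices to obtain the exponent $2/3+6\alpha$. Take $\ell$ from Lemma \ref{polar}. Let $N$ be the largest power of $\ell$ not exceeding $n^{2/3}$, let $L$ be the largest even integer with $N(L+2)\le n$, and put $P\defeq L+1$. Then
\[
L=\Theta(n^{1/3}),\qquad N=\Theta(L^2),\qquad n<N(L+4).
\]
The bus is divided into $N$ {\em strips} of $L$ wires, each followed by a zero wire. At least $N$ wires are left for a header.

\subsection{A chain that forgets its state}

Take a predictor of order $L$ with array $X$, and offsets $o_1,\ldots,o_N\in\mathbb Z_P$. A {\em configuration} $x=(\tau,x^1,\ldots,x^N)$ consists of a clock value $\tau\in\mathbb Z_P$ and a row for each strip. There are at most $2^n$ configurations.

Define a Markov kernel $Q$ on configurations. The clock advances by one, and the strips move independently. Put $t=\tau+1+o_i \bmod P$. The new row of strip $i$ is zero if $t=0$. Otherwise it is drawn by the predictor as row $t$ following $x^i$.

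Let $\pi_\tau$ be the law with clock $\tau$ and independent rows $x^i$ distributed as $X_{\tau+o_i}$. Every strip is reset to zero once in any $P$ steps. Hence
\begin{equation}\label{forget}
\pi_\tau Q=\pi_{\tau+1},\qquad Q^P(x,\cdot)=\pi_\tau
\end{equation}
for {\em every} configuration $x$ with clock $\tau$.

\subsection{Embedding of a random message}

We now embed data in a step of $Q$, using randomized successive cancellation as in \cite{HY}. Let $T$ be uniform on $\mathbb Z_P$ and independent of $X$. With row indices taken modulo $P$, define the sources
\[
W_j\defeq\bigl(X_{T,j},(T,X_{T-1},X_{T,<j})\bigr),\qquad j\in[1,L].
\]
The chain rule gives $\sum_jH(W_j)=H(X)/P$.

Draw a polar transform $M_j$ of length $N$ for each $j$. The number $B(W_j^{(i)})$ is the mean of a quantity bounded by 1 that can be sampled in polynomial time. Estimate it by sampling to accuracy $N^{-4}$, and let $I_j$ be the set of $i$ whose estimate is at most $2N^{-4}$. Put $K\defeq\sum_j|I_j|$. For a configuration $y$, define the linear function
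\[
\Lambda(y)\defeq\Bigl(\bigl(M_j(y^1_j,\ldots,y^N_j)\bigr)_i\Bigr)_{j\in[1,L],\,i\in I_j}\in\{0,1\}^K .
\]

The procedure ${\rm Step}(x,z)$ takes a configuration $x$ and a target $z\in\{0,1\}^K$. It builds the next configuration $y$ for $j=1,\ldots,L$ in turn. Given $x$ and the earlier positions, the bits $y^1_j,\ldots,y^N_j$ are independent under $Q$, with known probabilities. The procedure chooses their transform $U$ bit by bit and then inverts $M_j$. Let $\rho$ be the conditional law of $U_i$ under $Q$, given $x$ and all bits chosen so far.
\begin{itemize}
\item If $i\notin I_j$, draw $U_i$ from $\rho$.
\item If $i\in I_j$ and the corresponding bit of $z$ is $\zeta$, set $U_i=\zeta$ with probability $\min\{1,2\rho(\zeta)\}$, and $U_i=1-\zeta$ otherwise.
\end{itemize}
A value of $\rho$-probability zero is never chosen. If $\zeta$ is a fresh uniform bit, then $U_i$ has law $\rho$ and differs from $\zeta$ with probability $|\rho(0)-\rho(1)|/2$. Consequently, for uniform $z$, the output $y$ has exactly the law $Q(x,\cdot)$.

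The step {\em fails} if $\Lambda(y)\ne z$, or if the rows $x^i,y^i$ of some strip form an invalid array. Let $f(x)$ be the failure probability for uniform $z$, and let $\bar f_\tau$ be its mean under $\pi_\tau$.

In the algorithms below, each random choice is made with its probability rounded to $n$ binary digits. This changes the law of any experiment of polynomial length by $2^{-\Omega(n)}$.

\begin{lemma}\label{average}
In polynomial time and with probability $1-O(4^{-n})$, one can find a predictor, transforms, index sets and offsets such that
\[
K\ge Cn-O(n^{2/3+6\alpha}),\qquad \max_\tau\bar f_\tau\le\frac1{16P^2}.
\]
\end{lemma}

\noindent(Proof of Lemma \ref{average})
Consider one trial, with independent uniform offsets. The predictor is good with probability at least $9/10$. By Markov's inequality, with probability at least $9/10$ there are at most $10LN^{1/2+8\alpha}$ pairs $(j,i)$ of the kind counted in Lemma \ref{polar}. With polynomially many samples, all estimates of $B$ are accurate with probability at least $9/10$. Assume these three events.

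Every other pair with $i\notin I_j$ has $H(W_j^{(i)})\le Z(W_j^{(i)})\le N^{-4}$. Summing the entropies of all pairs gives
\[
K\ge\frac{N(CL^2-4L)}{L+1}-L-10LN^{1/2+8\alpha}
\ge Cn-O(n^{2/3+6\alpha}).
\]

Fix $\tau$, draw the offsets, and take one step from $\pi_\tau$ with a uniform target. At position $j$ the strips form $N$ independent copies of $W_j$. So the target bit $(j,i)$ is missed with probability $B(W_j^{(i)})/2\le\frac32N^{-4}$. Each strip is invalid with probability at most $L^{-6}$. Averaging over the offsets, we obtain
\[
\E\sum_\tau\bar f_\tau\le P\left(\tfrac32LN^{-3}+NL^{-6}\right)=O(L^{-3}).
\]
Hence $\max_\tau\bar f_\tau\le1/(64P^2)$ with probability $1-O(1/L)$. A trial thus achieves both this bound and the bound on $K$ with probability at least $1/2$.

Run $2n$ trials, and estimate each $\bar f_\tau$ by simulation to accuracy $1/(64P^2)$, with total error probability at most $4^{-n}$. Among the trials whose estimates are all at most $1/(32P^2)$, keep one with the largest $K$. \qed

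\subsection{A set of states closed under all messages}

Fix the objects given by Lemma \ref{average}. We measure the risk of a configuration by a weighted count of its expected future failures:
\[
\Phi(x)\defeq\sum_{r=0}^{P-1}(r+1)\,(Q^rf)(x).
\]
Later failures have larger weights, so each weight decreases as time passes. By (\ref{forget}), the failures that newly enter the sum have small probability, whatever $x$ is. Put $\theta\defeq1/(64P)$.

\begin{lemma}\label{drift}
Let $\Phi(x)\le1/4$ and let $z$ be uniform. With probability at least $1/(8P)$, ${\rm Step}(x,z)$ does not fail and its output satisfies $\Phi(y)\le1/4-2\theta$.
\end{lemma}

\noindent(Proof of Lemma \ref{drift})
Let $\tau$ be the clock of $x$, and put $\sigma\defeq\sum_{r=0}^{P-1}(Q^rf)(x)$. Then $\sigma\ge f(x)$ and $\sigma\ge\Phi(x)/P$. By (\ref{forget}),
\[
\E\,\Phi(y)=\sum_{r=1}^Pr\,(Q^rf)(x)=\Phi(x)-\sigma+P\bar f_\tau .
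\]
Let $\Psi$ equal $\Phi(y)+1/2$ if the step fails, and $\Phi(y)$ otherwise. Then
\[
\E\,\Psi\le\Phi(x)-\frac\sigma2+\frac1{16P}
\le\Bigl(1-\frac1{2P}\Bigr)\frac14+\frac1{16P}=\frac14-4\theta .
\]
By Markov's inequality, $\Psi<1/4-2\theta$ with probability at least $8\theta=1/(8P)$. This event excludes failure. \qed

The encoder will try several masked versions of the message and send the index of a successful mask, as in guided scrambling \cite{Fair}.

\medskip
\noindent(Proof of Theorem \ref{coding})
The value $\Phi(x)$ is the mean of a variable bounded by $P^2$, which is sampled by simulating $P$ steps from $x$. By Hoeffding's inequality, polynomially many simulations estimate it to accuracy $\theta$ with error probability at most $8^{-n}$. Draw the coins of this estimator once and fix them. With probability at least $1-4^{-n}$, the resulting circuit $\hat\Phi$ is within $\theta$ of $\Phi$ on all configurations. Define
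\[
{\cal G}\defeq\{x\mid\hat\Phi(x)\le1/4-\theta\}.
\]
Then $\Phi\le1/4$ on ${\cal G}$, and ${\cal G}$ contains every $y$ with $\Phi(y)\le1/4-2\theta$. The mean of $\Phi$ under $\pi_0$ is at most $1/16$, so a sample from $\pi_0$ has $\Phi\le1/8$ with probability at least $1/2$. Thus $2n$ samples yield an initial element of ${\cal G}$ with probability $1-O(4^{-n})$.

Put $J\defeq36Pn$. For $s\in[1,J]$, draw independently a uniform mask $d_s\in\{0,1\}^K$ and a string $r_s$ of coins for Step. Say that $s$ {\em serves} $(m,x)$ if ${\rm Step}(x,m\oplus d_s)$, run with coins $r_s$, does not fail and ends in ${\cal G}$. For fixed $m$ and $x\in{\cal G}$, the targets $m\oplus d_s$ are independent and uniform. By Lemma \ref{drift}, each $s$ serves $(m,x)$ with probability at least $1/(9P)$, allowing for rounding. The probability that some pair $(m,x)$ is served by no index is therefore at most $2^{2n}e^{-4n}\le4^{-n}$. Fix the masks and coins.

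The header stores the clock and an index $s$, which take $O(\log n)$ bits. Each header bit uses two wires, each followed by a zero wire. The value 0 is written as two zeros. The value 1 is written as a single 1, on a wire that carried 0 in the preceding word. No header wire carries 1 twice in succession, so no pattern occurs there. All unused wires are zero.

Let ${\cal C}$ be the set of words of this format whose clock and strips form a configuration in ${\cal G}$. The encoder reads $x$ from the preceding word and finds the first $s$ that serves $(m,x)$. It writes the resulting configuration $y$ and the index $s$. The new word lies in ${\cal C}$. The transition is valid, because it is valid in every strip and the strips are shielded. The decoder reads $s$ and outputs
\[
\Lambda(y)\oplus d_s=m .
\]
Both maps are computed by circuits that can be written down in polynomial time. The map $\Lambda$ takes $O(LN\log N)$ XOR gates, and the table has $J=O(n^{4/3})$ masks. The total failure probability of the construction is $O(4^{-n})\le2^{-n}$. \qed

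\section{Predictors for forbidden transitions}

It remains to show that Theorem \ref{coding} applies.

\begin{theorem}\label{predict}
The FTC constraint is predictable.
\end{theorem}

We work on a torus, where symmetry bounds the ratio $\kappa$ needed in Fact \ref{js}. Conditioning on a prefix destroys the symmetry, but we will see that the bound survives on average.

\subsection{Loop configurations}

Let $L\ge4$ be even. Consider the cells of $\mathbb Z^2$ modulo $L$ in both directions. Let $\mathbb T$ be the graph whose nodes are the $2\times2$ windows and whose edges are the pairs of adjacent cells. Each pair joins the two windows that contain it. Thus $\mathbb T$ is an $L\times L$ toroidal grid. Let $\Omega$ be the family of edge sets of $\mathbb T$ in which every node has degree 0 or 2.

Let $\omega\in\Omega$. Since all degrees are even, there is a unique binary array on $\mathbb Z^2$ with $X_{1,1}=0$ in which adjacent cells differ exactly when their pair belongs to $\omega$. A shift by $L$ preserves these differences, so there are bits $a,b$ with
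\[
X_{t+L,j}=X_{t,j}\oplus a,\qquad X_{t,j+L}=X_{t,j}\oplus b .
\]
Let $X(\omega)$ be the restriction to $[1,L]^2$. A checkerboard would be a node of degree 4, so $X(\omega)$ is valid. The triple $(X(\omega),a,b)$ determines $\omega$. Every valid array with zero first row and column arises with $a=b=0$. Hence (\ref{count}) gives
\begin{equation}\label{omega}
|\Omega|\ge A(L-1,L-1)\ge2^{CL^2-2L}.
\end{equation}

For a set $V$ of nodes, let $\Omega(V)$ be the family of edge sets that satisfy the degree condition outside $V$. The next lemma is an instance of the chessboard estimate from statistical mechanics; see \cite{CPS} for its use in loop models.

\begin{lemma}\label{chess}
For any two distinct nodes $u,v$, we have $|\Omega(\{u,v\})|\le16|\Omega|$.
\end{lemma}

\noindent(Proof of Lemma \ref{chess})
Consider one row of nodes and a set $I$ of positions in it. Let $g,g'\in\{0,1\}^L$ specify the edges above and below the row. Let ${\sf T}_I(g,g')$ count the choices of edges within the row for which every node outside $I$ has degree 0 or 2. The matrix ${\sf T}_I$ is symmetric. Let $V_t$ be the set of positions of $V$ in row $t$. Since $L$ is even, H\"older's inequality for Schatten norms gives
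\[
|\Omega(V)|={\rm tr}\prod_{t=1}^L{\sf T}_{V_t}
\le\prod_{t=1}^L\bigl({\rm tr}\,{\sf T}_{V_t}^L\bigr)^{1/L}
=\prod_{t=1}^L|\Omega(\mathbb Z_L\times V_t)|^{1/L}.
\]
The same holds with rows and columns exchanged, so we may assume that $u$ and $v$ lie in different rows. Let $V'$ be a full column of nodes. Apply the inequality to $\{u,v\}$ by rows and to $V'$ by columns. As $\mathbb T$ has $2L^2$ edges, we obtain
\[
|\Omega(\{u,v\})|\le|\Omega|^{1-2/L}|\Omega(V')|^{2/L},\qquad
|\Omega(V')|\le|\Omega|^{1-1/L}4^L .
\]
Therefore $|\Omega(\{u,v\})|\le16|\Omega|^{1-2/L^2}$. \qed

\subsection{Reduction to perfect matchings}

We use a gadget of the kind familiar from factor theory; related reductions for vertex models appear in \cite{CL}. Replace each node $u$ of $\mathbb T$ by a 4-cycle $u_1u_2u_3u_4$ and four {\em ports} $e_u$, one for each edge $e$ at $u$. Join each port to $u_1$ and $u_2$. For each edge $e=uv$ of $\mathbb T$, join $e_u$ to $e_v$. The resulting graph $\Gamma$ has $8L^2$ nodes. To a matching of $\Gamma$ we associate the set $\omega$ of edges $e$ for which $e_ue_v$ is {\em not} in the matching.

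In a perfect matching, the ports of the edges in $\omega$ are matched inside their gadgets. If a gadget has no such port, its cycle can be matched in two ways. If it has two, they are matched to $u_1,u_2$ in two ways, and $u_3u_4$ is forced. No other number of ports is possible. Thus perfect matchings map onto $\Omega$, and each $\omega$ has $2^{L^2}$ preimages.

Fix a position $(t,j)$ with $t\ge2$. Call an edge of $\mathbb T$ {\em known} if both of its cells precede $(t,j)$ and it is not a pair between rows $L$ and 1. Call a window {\em closed} if its four edges are known. Let $\xi$ be the restriction of some $\omega\in\Omega$ to the known edges. Define $\Gamma_\xi$ from $\Gamma$ as follows.
\begin{itemize}
\item For each known edge $e=uv$ absent from $\xi$, delete the nodes $e_u,e_v$.
\item For each known edge $e=uv$ present in $\xi$, delete the edge $e_ue_v$.
\item Delete what remains of the gadgets of closed windows.
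\end{itemize}
A uniform perfect matching of $\Gamma_\xi$ gives a uniform extension of $\xi$ to an element of $\Omega$.

\begin{lemma}\label{ratio}
If $\omega$ is uniform on $\Omega$, then $\E\,\kappa(\Gamma_\xi)\le\kappa(\Gamma)\le512L^4$ at every position $(t,j)$ with $t\ge2$.
\end{lemma}

\noindent(Proof of Lemma \ref{ratio})
There are at most $32L^4$ choices for the two nodes missed by a near-perfect matching of $\Gamma$. Choose distinct $u,v$ whose gadgets contain them. The associated edge set lies in $\Omega(\{u,v\})$. Given this set and the missed nodes, each gadget can be matched in at most two ways. Indeed, if no port is to be matched inside, we have a subgraph of a 4-cycle. Otherwise the ports can be assigned to $u_1,u_2$ in at most two ways, and what remains is a forest. Lemma \ref{chess} now gives $\kappa(\Gamma)\le16\cdot32L^4$.

Write $\mu_0$ and $\mu_2$ for the numbers of perfect and near-perfect matchings, and let $c$ be the number of closed windows. Then $\Pr(\xi)=2^c\mu_0(\Gamma_\xi)/\mu_0(\Gamma)$. Each near-perfect matching of $\Gamma_\xi$ extends in $2^c$ ways to a near-perfect matching of $\Gamma$ whose associated edge set agrees with $\xi$. Different $\xi$ give different extensions. Hence
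\[
\E\,\kappa(\Gamma_\xi)=\frac{\sum_\xi2^c\mu_2(\Gamma_\xi)}{\mu_0(\Gamma)}\le\kappa(\Gamma).
\]
\qed

\medskip
\noindent(Proof of Theorem \ref{predict})
Let $\omega$ be uniform on $\Omega$. Let $\beta$ consist of the first row of $X(\omega)$ and the bit $b$; it takes at most $2^L$ values. Let $\nu_\beta$ be the law of $X(\omega)$ given $\beta$. We show that $\beta$ has each of the following two properties with probability at least $0.99$.

First, with that probability at least $2^{-L}|\Omega|/100$ elements of $\Omega$ share the value $\beta$. At most two of them give the same array. By (\ref{omega}), $\nu_\beta$ then has entropy at least $CL^2-3L-8\ge CL^2-4L+2$ for large $L$.

Second, call $\omega$ {\em hard} if $\kappa(\Gamma_\xi)>L^{14}$ at some position. By Lemma \ref{ratio} and Markov's inequality, $\omega$ is hard with probability at most $512L^{-8}$. So, with probability at least $0.99$, its conditional probability of being hard given $\beta$ is at most $51200L^{-8}\le L^{-7}$ for large $L$.

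Apply Fact \ref{js} to $\Gamma$ with $\delta=0.01$, and fix the resulting $\beta$. It has both properties with probability at least $0.97$.

The predictor outputs the first row prescribed by $\beta$. Now let $t\ge2$. Given $\beta$, the prefix at $(t,j)$ and the restriction $\xi$ determine each other. The known edges of windows that are not closed involve only row 1, row $t-1$ and the first $j-1$ entries of row $t$. Therefore $\Gamma_\xi$ can be built from $\beta$ and the input $(t,X_{t-1},X_{t,<j})$ of the predictor. A perfect matching of $\Gamma_\xi$ tells whether $X_{t,j}$ differs from $X_{t-1,j}$.

Run the algorithm of Fact \ref{js} on this graph with $\kappa=L^{14}$ and $\delta=L^{-10}/2$, and return the empirical frequency of $X_{t,j}=1$. Take the number of runs to be a power of two, polynomial in $L$, and count an unsuccessful run as 0. Whenever $\kappa(\Gamma_\xi)\le L^{14}$, Hoeffding's inequality makes the result accurate to $L^{-10}$ with error probability at most $8^{-L}$. There are at most $L4^L$ inputs. So one random choice of coins works for all such inputs with probability at least $0.99$. Fixing the coins gives a circuit, and Lemma \ref{approx} with $\nu=\nu_\beta$ shows that it is a good predictor. \qed

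\subsection{Codes for $({\tt 10},{\tt 01})$-transition free word sequences}

\begin{corollary}\label{ftc}
The conclusion of Theorem \ref{coding} holds for the FTC constraint, and $R({\tt 10},{\tt 01})=C$. Moreover, fix $\alpha>0$. For every $\epsilon\in(0,1)$ there is an $n_0=O(\epsilon^{-3-\alpha})$ such that every bus of width $n\ge n_0$ has a code of rate at least $C-\epsilon$ whose encoder and decoder have $n\cdot{\rm poly}(1/\epsilon)$ gates.
\end{corollary}

\noindent(Proof of Corollary \ref{ftc})
The first sentence follows from Theorems \ref{coding} and \ref{predict} and from (\ref{converse}). For the rest, apply Theorem \ref{coding} with a sufficiently small exponent parameter. There is an $n_0=O(\epsilon^{-3-\alpha})$, with $n_0\ge2/\epsilon$, such that the theorem gives rate at least $C-\epsilon/2$ at all widths from $n_0$ on. Divide the bus into blocks of widths between $n_0$ and $2n_0$, separated by single zero wires, and code each block separately. \qed

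The method of Calkin and Wilf \cite{CW} locates $C$. Let $\lambda_w$ be the largest eigenvalue of the symmetric $2^w\times2^w$ matrix ${\sf A}_w$ of allowed transitions on $w$ wires, so that $\log\lambda_w/w\to C$. Let $\lambda_4^\circ$ be the corresponding eigenvalue for four wires arranged in a cycle. The Rayleigh quotient at ${\sf A}_w\mathbf 1$ gives $\lambda_w\ge A(4,w)/A(3,w)$, and $\lambda_w^4\le{\rm tr}\,{\sf A}_w^4$. The constraint is invariant under transposition, so letting $w\to\infty$ gives
\[
\log(\lambda_4/\lambda_3)\le C\le\tfrac14\log\lambda_4^\circ .
\]
These eigenvalues belong to matrices of order at most 16, and they satisfy $\lambda_3<6.4189$, $\lambda_4>11.5543$ and $\lambda_4^\circ<10.631$. Hence
\[
0.848<R({\tt 10},{\tt 01})<0.853 .
\]
The lower bound $0.8325$ of \cite{WI} is the first member $\log(\lambda_2/\lambda_1)$ of the same family of bounds.

A polynomial-time approximation scheme for counting perfect matchings in all graphs was recently announced \cite{OpenAI,LM}. It would give another route to Theorem \ref{predict}. The proof above does not depend on it.

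\subsection{Other constraints}

\begin{corollary}\label{hs}
The conclusion of Theorem \ref{coding} holds for the hard-square constraint. So do the width and complexity bounds of Corollary \ref{ftc}, with $C$ the hard-square capacity.
\end{corollary}

\noindent(Proof of Corollary \ref{hs})
Let $\nu$ be uniform on the valid $L\times L$ arrays. Its entropy is at least $CL^2$ by (\ref{count}). Given a prefix, the remaining 1s form a uniform independent set in an induced subgraph of the grid. This subgraph is determined by $(t,X_{t-1},X_{t,<j})$. For graphs of maximum degree at most 4, Weitz's algorithm \cite{Weitz} computes the probability that a given node belongs to a uniform independent set to accuracy $\delta$, in time polynomial in the graph size and $1/\delta$. Lemma \ref{approx} shows that the constraint is predictable. The rest is as in Corollary \ref{ftc}. \qed

For any constraint in Definition \ref{constraint}, transfer matrices give a good predictor in time $2^{O(L)}$. The proof of Theorem \ref{coding} then yields the same bound on $K$, but with complexity $2^{O(n^{1/3})}$. This is all that we prove for the forbidden overlap constraint ${\tt 101}\leftrightarrow{\tt 010}$. In terms of loops, it forbids two horizontally adjacent nodes of degree 4, which the gadget above does not express. Whether it is predictable is left open.

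\end{document}
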